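# RIGHTING REFLEX: SELF-CALIBRATING ROTATIONS IN STATE-SPACE MODELS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A state-space head with $\mathrm{SO}(3)$ transitions tracks the group $A_5$ when its rotations are exactly icosahedral. Learned or rounded rotations are not exact, and their errors accumulate. We show that a stack of such heads can cancel these errors, provided they are constant in time. In our model, arbitrary discrete controllers choose each head's transitions and writes from finite lists, and every listed entry carries an unknown fixed error of size $\varepsilon$. One layer fails by length $\lceil 5/\varepsilon\rceil$ at any width. Three layers with ten heads track $A_5$ through length $\exp(\varepsilon^{-c})$, for some $c>0$ and all small $\varepsilon$. If the first layer's writes are exact and states are read with $O(\log t)$ bits at time $t$, one fixed three-layer stack tracks $A_5$ at **every** length, for all errors below a constant threshold.

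The main tool is a Solovay–Kitaev theorem that needs neither inverses nor calibration. Near any pair of rotations generating a dense subgroup, a single word of length $\ell$ realizes a prescribed rotation for all pairs at once, up to a common change of frame, with error $\exp(-\ell^{c})$. Commuting rotations admit no such correction, and the icosahedral rotations themselves admit at most a polynomial one.

## 1 INTRODUCTION

CARACAL is a state-space model (SSM) whose heads apply input-dependent, noncommuting rotations (Anonymous, 2026). One head tracks any finite rotation group. This includes $A_5$, whose word problem is $\mathrm{NC}^1$-complete (Barrington, 1989). The construction assigns an icosahedral rotation to each token, and its guarantee through length $T$ evaluates these rotations to $O(\log T)$ bits. The authors observe that normalizing the quaternion prefixes removes radial drift but leaves angular error.

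Angular error has two sources. Rounding inside the scan can be reduced by a wider accumulator. Error in the controls comes from training or from rounding the weights, and no accumulator removes it. A linear recurrence cannot inspect its own state and return it to the nearest valid value, so drift has been identified as a basic limit on affine state trackers (Chung et al., 2026). However, a control error is the same every time that control is used, and a rotation about another axis can reverse its direction. This suggests a question:

*Can a stack of rotation heads cancel the errors in its own rotations, when no layer receives feedback and no rotation, not even the identity, can be trusted?*

It can. We prove the following, for errors that are constant in time and in the model of Section 3.

- **A substitution that squares the error.** There are two words in two imperfect $45^\circ$ rotations whose values are quadratically closer to an exact pair of $45^\circ$ rotations about perpendicular axes (Proposition 2).
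- **Compilation without calibration.** For every pair generating a dense subgroup, words of length $\ell$ realize any rotation with error $\exp(-\ell^c)$. They do so throughout a fixed neighborhood of the pair, up to a common change of frame (Theorem 3).
- **An exponential gain from depth.** The horizon of one layer is $\Theta(1/\varepsilon)$ (Proposition 1). Three layers reach $\exp(\varepsilon^{-c})$, even when rotations, decays and writes are all miscalibrated (Theorem 4).
- **A threshold for tracking at all lengths.** With exact first-layer writes and logarithmic-precision reads, the transition controls need only constant accuracy (Theorem 5).
- **Obstructions for other rotations.** Words in commuting rotations cannot reduce the error. Words in the icosahedral rotations reduce it at most polynomially (Proposition 6).

## 2 RELATED WORK

**State tracking.** Grazzi et al. (2025) and Siems et al. (2025) track finite groups with products of reflections. Shakerinava et al. (2026) classify the groups tracked by diagonal stacks at finite precision, and Rochau (2027) treats continuous stacks with orthogonal blocks. These constructions use exact transitions. Chung et al. (2026) show how residual errors give affine trackers a finite horizon. Our heads do not attract a perturbed state either: they stop systematic errors from accumulating. We borrow from Peng et al. (2025) and Siems et al. (2025) the device of using lower layers as a clock and a buffer, so that one operation can be spread over a block of steps.

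**Composite pulses.** Cancelling an error by averaging it over a group is the principle of dynamical decoupling (Viola et al., 1999). Brown et al. (2004) cancel a common over-rotation to any order, assuming exact control of the axes. Khodjasteh et al. (2010) correct gates to any order when the pulses can be stretched in time. Sardharwalla et al. (2016) refocus an unknown unitary using exact Pauli operations, and we reuse their iteration in Appendix A.3. In our setting each operation has its own arbitrary small error, and none is exact.

**Gate synthesis.** The Solovay–Kitaev theorem approximates any rotation by a word of polylogarithmic length (Dawson & Nielsen, 2006; Kuperberg, 2023). Bouland & Giurgica-Tiron (2021) remove the need for inverses, but their words depend on the exact gates. The closest result that is uniform in the gates is due to Chen (2026), who multiplies cyclic shifts to invert a letter throughout a neighborhood of an irreducible pair. That iteration gains a constant factor in accuracy for a constant factor in length. We also use cyclic shifts, but obtain quadratic convergence, polylogarithmic length and arbitrary targets. Our argument combines the free differential calculus (Fox, 1953) with the cohomological view of rigidity (Weil, 1964; Kazhdan, 1982).

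## 3 BACKGROUND

**Heads.** A head stores triples $s_1,\dots,s_k\in\mathbb R^3$ and updates them by

$$s_i\leftarrow e^{-\gamma}e^{[\omega]_\times}s_i+v_i,\qquad \gamma\ge0,\quad |\omega|\le\pi, \tag{1}$$

where $[\omega]_\times s=\omega\times s$. We call $(\omega,\gamma)$ the *transition* and $v=(v_i)$ the *write*. This is CARACAL's recurrence with its two input terms merged into one write and its short convolutions omitted. When $k=3$, the triples are the columns of a matrix $S$, and $\widehat S=\sqrt3\,S/\|S\|_F$ is the *normalized state*. Matrix norms are operator norms unless marked.

**Stacks.** Each head has a fixed initial state, a finite list of transitions and a finite list of writes. At each step a *controller* picks one entry from each list. It sees the current token and the updated states of lower layers. The *readout* sees the current token and all updated states. As in Shakerinava et al. (2026), controllers and readout are arbitrary functions.

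**Miscalibration.** An *$\varepsilon$-miscalibration* replaces every listed entry, once and for all, by an entry satisfying

$$|\omega'-\omega|\le\varepsilon,\qquad |\gamma'-\gamma|\le\varepsilon\gamma,\qquad |v_i'-v_i|\le\varepsilon|v_i|. \tag{2}$$

Different entries have unrelated errors. Zero writes stay zero, but the identity rotation is perturbed like any other. The controllers and readout are fixed before the errors are chosen.

States are *read to accuracy $\delta$* if each triple $s$ is reported as some $\tilde s$ with $|\tilde s-s|\le\delta|s|$. Reading errors may vary with time. They do not change the state, and all later layers receive the same report.

**State tracking.** Let $G$ be a nontrivial finite subgroup of $\mathrm{SO}(3)$, such as $A_5$. The tokens are elements of $G$. A stack *tracks $G$ through length $T$* if it outputs $g_t\cdots g_1$ at every time $t\le T$, for every input and all allowed errors.

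**Tables and words.** A *table* is a finite list $R=(R_a)$ of rotations. It is *dense* if it generates a dense subgroup of $\mathrm{SO}(3)$. We write $\|R'-R\|=\max_a\|R'_a-R_a\|$. The first bound in (2) moves a table by at most $\varepsilon$.

Words contain no inverse letters. The word $w=a_\ell\cdots a_1$ has value $w(R)=R_{a_\ell}\cdots R_{a_1}$, so a head executes it from right to left. The partial words $a_t\cdots a_1$ are its *stages*.

## 4 SELF-CALIBRATING ROTATIONS

We first determine what one layer can do (Section 4.1). We then build words that correct their own letters (Sections 4.2 and 4.3) and run them inside a stack (Section 4.4). Section 4.5 explains the choice of rotations. Appendix A contains the proofs.

### 4.1 ONE LAYER CANNOT CORRECT ITS ERRORS

A head that applies the token's own rotation is off by at most $t\varepsilon$ after $t$ steps, so it tracks $G$ for $\Omega(1/\varepsilon)$ steps. Extra heads, writes and exact reads do not improve this order.

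**Proposition 1.** *For $0<\varepsilon\le1$, no one-layer stack tracks $G$ through length $\lceil5/\varepsilon\rceil$ under all $\varepsilon$-miscalibrations, even with exact reads.*

The update (1) is the time-one map of a flow. Slowing every head by the factor $n/(n+1)$ makes $n+1$ copies of a token indistinguishable from $n$ copies.

### 4.2 A SUBSTITUTION THAT SQUARES THE ERROR

Let $Q=(Q_0,Q_1)$ consist of the rotations by $45^\circ$ about the first and third coordinate axes. Conjugating a table conjugates the value of every word, so no word can undo an error in the frame. The next result removes every other first-order error.

**Proposition 2.** *There are words $\sigma(0),\sigma(1)$ and a constant $C_0\ge1$ with the following property. For every table $R'$ with $\|R'-Q\|\le\delta$, there is $E\in\mathrm{SO}(3)$ such that*

$$\|E-I\|\le C_0\delta,\qquad \|\sigma(a)(R')-EQ_aE^{-1}\|\le C_0\delta^2\quad(a=0,1). \tag{3}$$

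A word that should equal the identity measures the error in its letters. Appending such words adds these measurements, but only in integer multiples, whereas correction requires division. For example, $Q_0^8$ reports eight times the error in the angle. For $Q$ the division is available, because $\tfrac12I$ is an integer combination of products of $Q_0$ and $Q_1$.

### 4.3 COMPILATION WITHOUT CALIBRATION

Iterating $\sigma$ multiplies length by a constant and squares the error. This gives accurate gates, from which any rotation can be built.

**Theorem 3.** *There is an absolute constant $c\in(0,1]$ with the following property. For every dense table $R=(R_0,R_1)$ and every $\kappa>0$, there are $\varepsilon_*>0$, an integer $\ell_*$, and words $w(U,\ell)$ of length exactly $\ell$ for all $U\in\mathrm{SO}(3)$ and $\ell\ge\ell_*$, such that the following holds. Every table $R'$ with $\|R'-R\|\le\varepsilon_*$ has a frame $F=F(R')\in\mathrm{SO}(3)$, with $\|F-I\|\le\kappa$, for which:*

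*(i) $\|w(U,\ell)(R')-FUF^{-1}\|\le\exp(-\ell^c)$ for all $U$ and $\ell\ge\ell_*$;*

*(ii) $\|u(R')-u(R)\|\le\kappa$ for every stage $u$ of each of these words.*

The words do not depend on $R'$, and the frame does not depend on $U$ or $\ell$. Frame errors therefore do not accumulate under concatenation. Having every length available lets a head avoid idle steps, which would themselves be miscalibrated. Part (ii) lets the state be decoded in the middle of a word.

### 4.4 STATE TRACKING WITH MISCALIBRATED HEADS

**Theorem 4.** *There is $c'>0$ such that, for all sufficiently small $\varepsilon$, a stack with three layers and ten heads tracks $G$ through length $\exp(\varepsilon^{-c'})$ under every $\varepsilon$-miscalibration, with states read to accuracy $\varepsilon$. Each head has nine state coordinates.*

The first layer is an imprecise clock that divides time into runs of length about $\varepsilon^{-1/2}$. The second records the length and product of each run. The third is one head with table $Q$. For each completed run it executes the word of Theorem 3 having that length and that product. Controls and reads thus need only $O(\log\log T)$ bits of accuracy.

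This horizon is finite because the runs have bounded length. With more accurate reads, the first layer can identify its own transitions and recover the exact time. The words can then grow slowly enough to be scheduled, yet fast enough for their errors to be summable.

**Theorem 5.** *There are constants $\varepsilon_0,\delta_0>0$ and one stack, with three layers and eight heads, that tracks $G$ at all lengths under every $\varepsilon_0$-miscalibration that leaves the first layer's writes unchanged. The states at time $t$ need only be read to accuracy $\delta_0/t^2$.*

Every head in both constructions has nominal decay factor $3/4$. Both constructions tolerate a scan rounded to $O(\log T)$ mantissa and exponent bits (Appendix A.6). Theorem 5 therefore keeps the order of working precision in CARACAL's tracking theorem, while reducing the accuracy required of the transition controls from $O(\log T)$ bits to a constant.

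### 4.5 WHICH ROTATIONS CAN BE CORRECTED

The final head tracks $A_5$ using rotations that do not belong to the icosahedral group. The icosahedral table could not replace them in Theorem 3. To state this, allow the frame to be chosen freely and define

$$\mathcal E_\varepsilon(w,U)=\sup_{\|R'-R\|\le\varepsilon}\ \min_{F\in\mathrm{SO}(3)}\|w(R')-FUF^{-1}\|.$$

**Proposition 6.** *Let $w$ have length $\ell\ge1$, and let $0<\varepsilon\le1$.*

*(i) If all rotations in $R$ share an axis, then $\mathcal E_\varepsilon(w,U)\ge\min(\varepsilon\ell/\pi,1)$ for every $U$.*

*(ii) If $R$ lists the 60 icosahedral rotations and $U$ has angle $72^\circ$, then $\mathcal E_\varepsilon(w,U)\ge c_1\min(\varepsilon/\ell,\ell^{-4})$, where $c_1>0$ is absolute.*

Part (i) covers fixed-plane rotations such as those of Mamba-3 (Lahoti et al., 2026). Part (ii) is arithmetic. The derivative of the angle in a suitable direction is a nonzero element of $\mathbb Z[\sqrt5]$ whose conjugate is $O(\ell)$.

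## 5 DISCUSSION AND CONCLUSION

Noncommuting rotations allow a head to correct errors in its own transitions. In our model, three layers raise the tracking horizon from $\Theta(1/\varepsilon)$ to $\exp(\varepsilon^{-c'})$. With exact first-layer writes and logarithmic-precision reads, the horizon becomes unlimited.

These are existence results, and we report no experiments. The errors must be constant in time: the words do not protect against fresh noise at each step. The controllers make discrete choices, and errors in their own weights are not modeled. We have not optimized the exponent or the threshold, and both are likely to be small.

We do not know whether two layers suffice in Theorems 4 and 5, whether $c$ can approach one, or whether training finds such corrections.

## A PROOFS AND DERIVATIONS

We repeatedly use that the distance between two products of rotations is at most the sum of the distances between corresponding factors.

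### A.1 ONE LAYER

*Proof of Proposition 1.* Fix a token $g\ne I$, and set $n=\lceil5/\varepsilon\rceil-1$ and $r=n/(n+1)$. Then $1-r\le\varepsilon/5$. On this token, a given head updates each triple by $s\mapsto e^As+v$, where $A=-\gamma I+[\omega]_\times$. Replace $(\omega,\gamma)$ by $(r\omega,r\gamma)$ and $v$ by $f(A)v$, where

$$f(z)=\frac{1-e^{rz}}{1-e^z},\qquad f(0)=r.$$

The matrix $A$ is normal, with eigenvalues $z=-\gamma+i\theta$ satisfying $|\theta|\le\pi$. On each eigenvalue,

$$e^{(n+1)rz}=e^{nz},\qquad f(z)\sum_{j=0}^{n}e^{jrz}=\sum_{j=0}^{n-1}e^{jz}.$$

Thus $n+1$ perturbed steps equal $n$ original steps.

The new transition satisfies (2). For the write, let $z\ne0$ and $m=\int_0^1e^{-\gamma t}dt\le1$. The integrand is nonincreasing, so $|e^z-e^{rz}|\le(1-r)|z|m$. We bound $|1-e^z|$ in two cases.

- If $\gamma\ge|\theta|$, then $|1-e^z|\ge\gamma m\ge|z|m/\sqrt2$.
- Otherwise, $|1-e^z|$ is at least the distance from $1$ to the ray of angle $\theta$. This is at least $|\theta|/\pi\ge|z|m/5$.

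Hence $|f(z)-1|\le5(1-r)\le\varepsilon$, and this also holds at $z=0$.

After making this change in every head, the readout receives identical arguments for $g^n$ without errors and for $g^{n+1}$ with errors. The required outputs differ. □

### A.2 THE SUBSTITUTION

Let $\Gamma$ be the group generated by $Q$, and let $\mathcal A$ be the ring of integer linear combinations of its elements. Since $Q_a^8=I$, every element of $\Gamma$ is the value of a word. The half-turns $X=Q_0^4$ and $Z=Q_1^4$ generate the group $\mathcal V=\{I,X,Z,XZ\}$, whose four matrices sum to zero.

**Lemma 7.** *The table $Q$ is dense, and $\tfrac12I\in\mathcal A$.*

*Proof.* The quarter-turns $Q_0^2,Q_1^2$ generate the 24 rotations of the cube. This group $\mathcal O$ acts absolutely irreducibly, so Schur's lemma gives

$$\sum_{g\in\mathcal O}gMg^{-1}=8\operatorname{tr}(M)I\in\mathcal A\qquad(M\in\mathcal A).$$

The rotation $M=Q_0Q_1$ has trace $\sqrt2+\tfrac12$. Its angle $\theta$ therefore satisfies $\tau:=2\cos\theta=\sqrt2-\tfrac12$, and $\tau^2+\tau=7/4$. For $k\ge1$, $\operatorname{tr}M^k=1+2\cos k\theta$ is a monic integer polynomial of degree $k$ in $\tau$. By induction, $8\tau^kI\in\mathcal A$ for all $k$. Hence $8(\tau^2+\tau)^2I=\tfrac{49}2I$ lies in $\mathcal A$, and so does $\tfrac12I$.

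Since $\tau$ is not an algebraic integer, $M$ has infinite order. The Lie algebra of $\overline\Gamma$ is then a nonzero $\mathcal O$-invariant subspace of $\mathbb R^3$, so $\overline\Gamma=\mathrm{SO}(3)$. □

**Lemma 8.** *Let $\Omega$ be a left $\mathcal A$-module, and let $d:\Gamma\to\Omega$ satisfy $d(gh)=d(g)+g\,d(h)$. Then there is $H\in\Omega$ with $d(g)=H-gH$ for all $g\in\Gamma$.*

*Proof.* Lemma 7 allows us to set $H=\tfrac14\sum_{v\in\mathcal V}d(v)$. For $u\in\mathcal V$, averaging $d(uv)=d(u)+u\,d(v)$ over $v$ gives $d(u)=H-uH$. Subtracting $g\mapsto H-gH$, we may assume that $d$ vanishes on $\mathcal V$.

The relation $Q_1Z=ZQ_1$ now gives $d(Q_1)=Z\,d(Q_1)$. Thus $d(Q_1)=P\,d(Q_1)$, where $P=\tfrac12(I+Z)\in\mathcal A$ projects onto the third axis. Since $Q_1P=P$, the element $d(Q_1)$ is fixed by $Q_1$. Therefore

$$0=d(Z)=d(Q_1^4)=4\,d(Q_1),$$

and $d(Q_1)=0$. The same argument with $X$ gives $d(Q_0)=0$, so $d=0$. □

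*Proof of Proposition 2.* Define the Fox derivative $\partial w\in\mathcal A^2$ by

$$\partial0=(I,0),\qquad \partial1=(0,I),\qquad \partial(uv)=\partial u+u(Q)\,\partial v.$$

If $R'_a=e^{[\xi_a]_\times}Q_a$ and $\xi=(\xi_0,\xi_1)$, the product rule gives, for each fixed word,

$$w(R')=\big(I+[(\partial w)\xi]_\times\big)w(Q)+O(|\xi|^2). \tag{4}$$

Call $w$ a *loop* if $w(Q)=I$, and let $\mathcal M$ be the set of derivatives of loops. We show that $\mathcal M$ is a left $\mathcal A$-submodule of $\mathcal A^2$.

*Sums.* Concatenating loops adds their derivatives.

*Negatives.* If $uv$ is a loop, then so is $vu$, and $\partial(vu)=u(Q)^{-1}\partial(uv)$. The loop $z=0^41^40^41^4$ has left factors with values $I,X,XZ,Z$. For any loop $w$, shift $zw$ cyclically at these four cuts. The four derivatives sum to zero, so $-\partial(zw)$ is the sum of the other three and lies in $\mathcal M$. Hence $-\partial w=\partial z-\partial(zw)\in\mathcal M$.

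*The action of $\Gamma$.* For a word $u$, choose a word $\bar u$ such that $u\bar u$ is a loop. For every loop $w$,

$$u(Q)\,\partial w=\partial(uw\bar u)-\partial(u\bar u)\in\mathcal M.$$

If $u(Q)=u'(Q)$, then $\partial u-\partial u'=\partial(u\bar u)-\partial(u'\bar u)\in\mathcal M$. Thus $\partial$ induces a map $d:\Gamma\to\mathcal A^2/\mathcal M$ satisfying the hypothesis of Lemma 8. We obtain $H\in\mathcal A^2$ and loops $z_0,z_1$ with

$$\partial z_a=(I-Q_a)H-\partial a.$$

Set $\sigma(a)=z_a\,a$. Then $\sigma(a)(Q)=Q_a$ and $\partial\sigma(a)=(I-Q_a)H$. For $E=e^{[H\xi]_\times}$,

$$EQ_aE^{-1}=\big(I+[(I-Q_a)H\xi]_\times\big)Q_a+O(|\xi|^2).$$

Comparison with (4) proves (3) for small $\delta$. Enlarging $C_0$ covers all $\delta$. □

### A.3 WORDS FOR EVERY TARGET AND LENGTH

We use the Solovay–Kitaev theorem in the following form (Dawson & Nielsen, 2006). If a finite inverse-closed set generates a dense subgroup of $\mathrm{SU}(2)$, then every element is within $\eta$ of a product of $O(\log^4(1/\eta))$ members. Passing to $\mathrm{SO}(3)$ and replacing $Q_a^{-1}$ by $Q_a^7$ gives the same statement for words in $Q$.

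*Proof of Theorem 3.* Let $N=\max_a|\sigma(a)|$, an absolute constant. Fix a small $\beta\le1/2$, to be constrained below.

**Accurate gates.** A closed subsemigroup of a compact group is a subgroup, so the values of words in $R$ are dense. Choose words $b_0,b_1$, of length at most $B$, with $\|b_a(R)-Q_a\|\le\beta/(2C_0)$. Set $\varepsilon_*=\beta/(2C_0B)$. From now on, $R'$ ranges over the tables within $\varepsilon_*$ of $R$.

Define the *level-$j$ gates* $q_{j,a}$ recursively. Set $q_{0,a}=b_a$, and obtain $q_{j+1,a}$ from $\sigma(a)$ by replacing each letter $a'$ with $q_{j,a'}$. Their length is at most $BN^j$.

Starting from $F_0=I$, Proposition 2 gives frames $F_j$, depending on $R'$, with

$$\|q_{j,a}(R')-F_jQ_aF_j^{-1}\|\le\beta^{2^j}/C_0,\qquad\|F_{j+1}-F_j\|\le\beta^{2^j}.$$

Indeed, apply it to the level-$j$ values conjugated by $F_j^{-1}$, and put $F_{j+1}=F_jE$. The frames converge to some $F=F(R')$, with $\|F-F_j\|\le2\beta^{2^j}$.

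Write $\langle u\rangle_{R'}=F(R')^{-1}u(R')F(R')$, which is multiplicative in $u$. Then

$$\|F-I\|\le2\beta,\qquad\|\langle q_{j,a}\rangle_{R'}-Q_a\|\le5\beta^{2^j}. \tag{5}$$

Say that $u$ *realizes $U$ within $\eta$* if $\|\langle u\rangle_{R'}-U\|\le\eta$ for all $R'$.

To control stages, define the *spread*

$$\operatorname{sp}(u)=\sup_{R'}\|\langle u\rangle_{R'}-\langle u\rangle_R\|.$$

It is subadditive under concatenation. By (5), it differs from $\sup_{R'}\|u(R')-u(R)\|$ by at most $8\beta$. A word of length at most $B$ therefore has spread at most $9\beta$, and a level-$i$ gate has spread at most $10\beta^{2^i}$.

A stage of a gate is a product of at most $N$ gates of each level and one stage of some $b_a$. Its spread is at most

$$9\beta+10N\sum_{i\ge0}\beta^{2^i}\le29N\beta. \tag{6}$$

**Arbitrary rotations.** Fix a small $\eta>0$. Below, $\Pi$ denotes quantities bounded by $C\log^A(1/\eta)$, where $A$ is absolute and $C$ may depend on $B$.

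Let $n=O(\log^4(1/\eta))$ be the Solovay–Kitaev length bound for $Q$, and take the least $j$ with $5n\beta^{2^j}\le\eta$. Then $2^j=O(\log(1/\eta))$, so level-$j$ gates have length at most $\Pi$.

Given $U$, approximate an eighth root of $U$ within $\eta$ by a word in $Q$ of length at most $n$. Substitute level-$j$ gates for its letters and take the eighth power. The resulting word $x_U$ has length at most $\Pi$ and realizes $U$ within $16\eta$. By (6), its stages have spread at most $16\eta+29N\beta$.

The words $q_{j,a}^8$ realize $I$ within $8\eta$, and their stages obey the same bound. Write $m_a=8|q_{j,a}|$ for their lengths. Every $|x_U|$ is a multiple of $\gcd(m_0,m_1)$.

**Identity words with coprime lengths.** For $p\in\{2,3\}$, let $Z_p$ and $X_p$ be the rotations by $2\pi/p$ about the third and first axes. The $p^2$ rotations $Y=Z_p^iX_p^k$, with $0\le i,k<p$, sum to zero. Indeed, their sum is $p^2$ times the product of the projections onto two perpendicular axes.

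For a rotation $h$, we have $h-I=[\xi]_\times+O(\|h-I\|^2)$ for some $\xi$, and $Y[\xi]_\times Y^{-1}=[Y\xi]_\times$. The first-order terms therefore cancel in the product of the conjugates:

$$\Big\|\prod_YYhY^{-1}-I\Big\|\le C_1\|h-I\|^2,$$

where $C_1\ge1$ is absolute.

Start from $h_0=\langle0\rangle_R^{-1}\langle0\rangle_{R'}$, and define $h_{i+1}=\prod_YYh_iY^{-1}$. Require $9C_1\beta\le1/2$. Since $\|h_0-I\|\le9\beta$, we obtain

$$\|h_i-I\|\le9\beta\,2^{1-2^i},\qquad\sum_i\|h_i-I\|\le18\beta.$$

Take the least $l$ with $2^{1-2^l}\le\eta$, so that $9^l\le\Pi$. The expanded product $h_l$ contains $p^{2l}$ copies of $\langle0\rangle_{R'}$ and at most $4p^{2l}$ constant rotations. Replace the former by the letter $0$, and each constant $U$ by $x_U$.

The resulting word $\iota_p$ has length at most $\Pi$ and realizes $I$ within $\Pi\eta$. Its length is congruent to $p^{2l}$ modulo $\gcd(m_0,m_1)$. Since $4^l$ and $9^l$ are coprime,

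$$\gcd(m_0,m_1,|\iota_2|,|\iota_3|)=1. \tag{7}$$

We also bound the stages of $\iota_p$. An initial part of the expanded product, in order of execution, consists of constants, at most nine complete copies of each $h_i$, and at most one further letter. Each $h_i$ equals $I$ when $R'=R$. This part therefore changes by at most $9\cdot18\beta+9\beta=171\beta$ between $R$ and $R'$. Replacing its constants by words, and including one unfinished $x_U$, shows that every stage of $\iota_p$ has spread at most $(171+29N)\beta+\Pi\eta$.

**Padding.** Let $\Lambda\le\Pi$ bound the lengths of all the words above. By (7), every residue modulo $m_0$ is a sum of fewer than $m_0$ terms from $m_1,|\iota_2|,|\iota_3|$. Every integer at least $\Lambda^2$ is therefore a nonnegative integer combination of the four lengths in (7).

For $\ell\ge\Lambda^2+\Lambda$, we can thus append at most $\ell$ identity words to $x_U$ and reach length exactly $\ell$. Call the result $w(U,\ell)$. It realizes $U$ within $\ell\,\Pi\eta$. Each stage $u$ consists of complete words and one unfinished word, so

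$$\|u(R')-u(R)\|\le(179+29N)\beta+\ell\,\Pi\eta.$$

Choose $\beta$ so that also $(179+29N)\beta\le\kappa/2$, and put $\eta=\exp(-2\ell^c)$. For a sufficiently small absolute $c$ and all sufficiently large $\ell$, we have $\Lambda^2+\Lambda\le\ell$ and $\ell\,\Pi\eta\le\min(\exp(-\ell^c),\kappa/2)$. This proves (i) and (ii). □

### A.4 MEMORY HEADS AND RESETS

Let $\mu$ be the least distance between distinct elements of $G$, and put $\kappa=\mu/12$. Apply Theorem 3 to the table $Q$ and this $\kappa$. In both constructions the miscalibration is at most $\varepsilon_*$, and every nominal decay factor is $3/4$. For small errors, every actual decay factor lies in $[0.7,0.8]$.

A *memory head* has three triples and executes words in $Q$ with zero writes. Its decay factors disappear on normalization.

**Lemma 9.** *Suppose a memory head starts with $\|\widehat S-I\|\le\kappa$ and executes $w(h_1,\ell_1),\dots,w(h_m,\ell_m)$, where $h_i\in G$, followed by a stage $u$ of another such word. If $\sum_i\exp(-\ell_i^c)\le\kappa$, then $u$ and a reading of accuracy $\kappa/8$ determine $h_m\cdots h_1$.*

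*Proof.* Put $h=h_m\cdots h_1$. The completed words multiply to a rotation within $\kappa$ of $FhF^{-1}$, which is within $2\kappa$ of $h$. The initial state contributes another $\kappa$, and so does replacing the actual value of $u$ by $u(Q)$. Hence $\|u(Q)^{-1}\widehat S-h\|\le5\kappa$. The reading changes $\widehat S$ by at most $\kappa/2$. The total is less than $\mu/2$, so $h$ is the nearest element of $G$. □

A *reset step* uses $\omega=0$ and the write $I$. Under miscalibration it becomes $S\leftarrow MS+V$, where $M=\tfrac34I+O(\varepsilon)$ and $V=I+O(\varepsilon)$. All states stay bounded, because every step contracts and the writes are bounded. After $n$ consecutive reset steps,

$$S=4I+O(\varepsilon+0.8^n). \tag{8}$$

### A.5 AN EXPONENTIAL HORIZON

*Proof of Theorem 4.* Put $K=\lfloor c_0\varepsilon^{-1/2}\rfloor$, with $c_0>0$ a sufficiently small constant. Take $\varepsilon$ small enough that $K\ge\ell_*$ is large and $0.8^K\le\varepsilon$.

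**First layer: a clock.** One head starts at $I$, has no writes, and rotates by $\theta=\pi/(3K)$ about the third axis at every step. Its actual angle $\theta'$ is within $\varepsilon$ of $\theta$, and its axis is tilted by $O(\varepsilon K)$.

A reading therefore gives the phase $t\theta'$ modulo $2\pi$ with error $O(\varepsilon K)$. This is at most $\theta/4$, because $\varepsilon K^2\le c_0^2$. The reported phase, lifted to $\mathbb R$, is strictly increasing and positive for $t\ge1$.

Its quadrant divides time into *runs* $(t_j,t_{j+1}]$, with $t_0=0$. A quadrant has width $\tfrac32K\theta$, so each run has length $\ell_j\in[K,2K]$. During run $j$, later layers know $j$ modulo four.

**Second layer: four registers.** Each register has two heads. Register $j\bmod4$ performs reset steps during run $j-1$ and is active during runs $j,j+1,j+2$. While active it has no writes. Its first head rotates by $1/K$ about the third axis, and its second head applies the token's rotation.

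An active period lasts at most $6K$ steps. By (8), both normalized states are within $O(\varepsilon K)$ of their nominal values throughout it. The nominal values of the first head are separated by $\Omega(1/K)$, since $6<2\pi$. For small $c_0$, a reading of an active register therefore determines exactly

$$t-t_j\qquad\text{and}\qquad p_j(t)=g_t\cdots g_{t_j+1}.$$

We initialize the registers as if a run $-1$ of identity tokens had occupied $(-2K,0]$. Thus the first head of register 3 starts at the rotation by $2$ radians, and all other heads start at $I$.

**Third layer: one memory head.** This head starts at $I$. Let $h_j$ be the product of the tokens in run $j$. During $(t_j+2K,\,t_{j+1}+2K]$ the head executes $w(h_j,\ell_j)$. For $j\ge-1$, these intervals partition the positive times.

We check that the controller can find the required letter. At a time $t$ in run $i$, the relevant $j$ is the largest index with $t-t_j>2K$. Run lengths lie in $[K,2K]$, so $j\in\{i-2,i-1\}$, and $j=-1$ when $i=0$. The active registers therefore identify $j$ modulo four and give

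$$\ell_j=(t-t_j)-(t-t_{j+1}),\qquad h_j=p_{j+1}(t)^{-1}p_j(t).$$

They also give the position $t-t_j-2K$ within the word.

**Readout.** The readout knows the current stage in the same way. If $t\exp(-K^c)\le\kappa$, Lemma 9 gives the product of all tokens before run $j$. Multiplying it on the left by $p_j(t)$ gives $g_t\cdots g_1$.

For small $\varepsilon$, this holds for all $t\le\exp(\varepsilon^{-c/3})$. The stack has $1+8+1$ heads, each with three triples. □

### A.6 TRACKING AT ALL LENGTHS

*Proof of Theorem 5.* We first fix a schedule. For a large constant $\lambda$, divide time into consecutive *epochs* $j=0,1,\dots$ of lengths $L_j$, where

$$L_j=\big\lceil(\lambda+2\log(j+1))^{1/c}\big\rceil,\qquad \ell_j=\lceil\lambda+\log(j+1)\rceil.$$

Logarithms are natural. Since $L_j+L_{j+1}=O(\ell_j^{1/c})$, we can choose $\lambda\ge\ell_*$ so that

$$\sum_j\exp(-L_j^c)\le\kappa,\qquad (L_j+L_{j+1})\exp(-\ell_j^c)\le\kappa\quad\text{for all }j. \tag{9}$$

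We also take $\lambda$ large and $\varepsilon_0$ small enough that, by (8), an epoch of reset steps leaves $\|\widehat S-I\|\le\kappa$.

**First layer: the exact time and recent tokens.** There are four heads, indexed by $r=0,1,2,3$. Head $r$ has a single transition, nominally $\tfrac34$ times the rotation by $r\pi/2$ about the third axis. Let $M_r$ be its actual matrix. The head stores

$$A_t=M_r^t,\qquad B_t=\sum_{i<t}M_r^i,\qquad y^g_{t,r}=\sum_{i<t}\mathbf 1[g_{t-i}=g]\,M_r^ie_1\quad(g\in G).$$

Here $A$ starts at $I$ and has no writes. The other triples start at zero. The matrix $B$ receives the write $I$, and $y^g$ receives $e_1$ on token $g$. These writes are exact by assumption.

We have

$$M_r=I-B_t^{-1}(I-A_t),\qquad\|B_t^{-1}\|\le9,\qquad t=\frac{\log\|A_t\|}{\log\|M_r\|}.$$

A reading of accuracy $\delta$ therefore gives $M_r$ within $O(\delta)$ and $t$ within $O(t\delta)$. For $\delta=\delta_0/t^2$ and small $\delta_0$, rounding recovers $t$ exactly.

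Averaging over the four heads cancels all lags not divisible by four, up to $O(\varepsilon_0)$:

$$\frac14\sum_ry^g_{t,r}=\sum_{i<t,\ 4\mid i}\mathbf 1[g_{t-i}=g]\left(\tfrac34\right)^ie_1+O(\varepsilon_0).$$

The error is uniform in $t$, because $\sum_i i\,(0.8)^{i-1}$ converges. The first coordinate is at least $1-O(\varepsilon_0)$ if $g_t=g$. Otherwise it is at most $81/175+O(\varepsilon_0)$. Comparing it with $3/4$ identifies $g_t$.

The controller can then undo one step:

$$y^g_{t-1,r}=M_r^{-1}\big(y^g_{t,r}-\mathbf 1[g_t=g]e_1\big).$$

Each such step at most doubles the error and adds $O(\delta)$. Repeating the procedure recovers the last $n\le t$ tokens whenever $2^n\delta$ is below a fixed constant. In epoch $j$ we have $t\ge j+1$, so $2^{2\ell_j}=O(t^2)$. For small $\delta_0$, later layers therefore know $t$ and the last $\min(t,2\ell_j)$ tokens.

**Second layer: products over epochs.** There are three memory heads, each starting at $I$ and each also equipped with the reset step. Head $j\bmod3$ is reset during epoch $j-1$ and is active during epochs $j$ and $j+1$. Head 2 is unused during epoch 0.

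Cut this active period into blocks of length $\ell_j$, the last possibly incomplete. During the first block the head executes $w(I,\ell_j)$. During each later block it executes $w(h,\ell_j)$, where $h$ is the product of the preceding block. The first layer supplies the required tokens.

By the second inequality in (9), Lemma 9 applies throughout the active period. It recovers the product of all blocks before the preceding one. The remaining tokens number at most $2\ell_j$ and are available from the first layer. Hence, at every time $t$ in epochs $j$ and $j+1$, later layers know the product $p_j(t)$ of all tokens since the start of epoch $j$.

**Third layer and readout.** One memory head starts at $I$ and executes $w(I,L_0)$ during epoch 0. During epoch $j+1$ it executes $w(h_j,L_{j+1})$, where $h_j=p_{j+1}(t)^{-1}p_j(t)$ is the product of epoch $j$.

By the first inequality in (9), Lemma 9 applies at all times. In epoch $j+1$ it gives $h_{j-1}\cdots h_0$, and the readout returns $p_j(t)\,h_{j-1}\cdots h_0$. In epoch 0 the readout returns $p_0(t)$. The stack has $4+3+1$ heads. □

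**Rounding in the scan.** Suppose each update also incurs a relative rounding error $O(2^{-b})$. Over $T$ steps without writes, this changes a triple by a relative amount $O(T2^{-b})$, provided $T2^{-b}\le1$. With writes, contraction bounds the absolute change by $O(2^{-b})$.

The proofs above use only absolute accuracy for $B_t$, for $y^g_{t,r}$, and for the state at the end of a reset. Both kinds of error are therefore absorbed in the constants once $b\ge\log_2(T/\delta)+O(1)$, where $\delta$ is the smallest reading accuracy required. This is $O(\log T)$ at the horizon of Theorem 4 and for every $T$ in Theorem 5. The decaying states need exponents of magnitude $O(T)$, which take another $O(\log T)$ bits.

### A.7 COMMUTING AND ICOSAHEDRAL TABLES

The angle of a rotation, taken in $[0,\pi]$, is invariant under conjugation. Two rotations whose angles differ by $\phi$ are at distance at least $2\phi/\pi$.

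*Proof of Proposition 6(i).* Add the same $\delta\in[-\varepsilon,\varepsilon]$ to every signed angle about the common axis. The signed angle of $w$ changes by $\ell\delta$. Its unsigned angle therefore covers an interval of length at least $\min(\varepsilon\ell,\pi)$. Some value differs from the angle of $U$ by at least half this length. □

*Proof of Proposition 6(ii).* The perturbation below is the one underlying the fivefold screw axes of icosahedral quasicrystals (Rokhsar et al., 1988).

Put $W=w(R)$. If its angle is not $72^\circ$, the error at $R'=R$ is already bounded below by a constant. Otherwise, $W$ rotates counterclockwise by $72^\circ$ about a vertex $n$ of the unit icosahedron.

Choose a reference edge at each vertex. Do this so that $W$ maps reference edges to reference edges on its two free orbits of vertices. A rotation $g$ sends the reference edge at $v$ to an edge at $gv$. Let $k(g,v)\in\{-2,\dots,2\}$ be the counterclockwise offset of that edge from the reference edge at $gv$, seen from outside. Then

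$$k(gh,v)\equiv k(g,hv)+k(h,v)\pmod5.$$

In the free abelian group on the twelve vertices, define $m(g)=\sum_vk(g,v)[gv]$. Extend this to words by $m(uu')=m(u)+u(R)\,m(u')$. Induction on the length gives

$$m(w)\equiv m(W)=[n]-[-n]\pmod5,\qquad\|m(w)\|_1\le24\ell.$$

Let $\xi(u)\in\mathbb R^3$ be the image of $m(u)$ under $[v]\mapsto v$. Every vertex other than $\pm n$ has inner product $\pm1/\sqrt5$ with $n$. Hence

$$\langle n,\xi(w)\rangle=a+b/\sqrt5$$

for integers $a\equiv2$ and $b\equiv0\pmod5$, with $|a|+|b|\le24\ell$. The integer $a^2-b^2/5$ is congruent to $4$ modulo $5$, so it is nonzero. Dividing by $|a-b/\sqrt5|\le24\ell$ gives

$$|\langle n,\xi(w)\rangle|\ge\frac1{24\ell}.$$

Now set $R'_g(t)=e^{t[\xi(g)]_\times}R_g$ and $\psi(t)=\operatorname{tr}w(R'(t))$. Since $|\xi(g)|\le24$, this table is within $24|t|$ of $R$. The product rule gives

$$|\psi'(0)|=2\sin72^\circ\,|\langle n,\xi(w)\rangle|\ge\frac1{13\ell},\qquad|\psi''(t)|\le3(24\ell)^2.$$

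For $t=\min\big(\varepsilon/24,\ 1/(22464\,\ell^3)\big)$, Taylor's theorem yields $|\psi(t)-\psi(0)|\ge t/(26\ell)$. Every conjugate of $U$ has trace $\psi(0)$, and the trace is 3-Lipschitz in operator norm. Therefore

$$\mathcal E_\varepsilon(w,U)\ge\frac{t}{78\ell}\ge c_1\min(\varepsilon/\ell,\ \ell^{-4}).\qquad\square$$
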